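\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Kernel ridge regression on arbitrary data:\\ a complete hierarchy of deterministic equivalents}
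\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of kernel ridge regression (KRR) is often predicted by a deterministic equivalent, in which the ridge parameter is replaced by a scalar effective regularization. Misiakiewicz and Saeed proved this prediction for kernels whose eigenfunctions concentrate. Without a condition of this kind the prediction is false.

We give a deterministic equivalent that requires no assumption on the eigenfunctions, the eigenvalues or the data distribution. We only assume that the kernel is bounded by a constant $\kappa$ times the unnormalized ridge parameter. The effective regularization becomes an operator, determined by a fixed point equation that couples the population kernel to an auxiliary regression problem. We prove that every approximate solution of this equation gives the correct test error, up to a small multiple of the squared $L^4$ norm of the mean residual. We also prove that there is always a solution whose auxiliary problem is sparse, at a level that depends only on $\kappa$ and the accuracy. This yields a hierarchy of deterministic equivalents that converges uniformly over all such problems. Its lowest level contains the classical formula.
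\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Given i.i.d.\ pairs $(u_i,y_i)_{i\le n}$ and a kernel $K^\circ$ with reproducing kernel Hilbert space $\mathcal H$, the KRR predictor and its test error are
\[
\hat f=\arg\min_{f\in\mathcal H}\Big\{\sum_{i\le n}(y_i-f(u_i))^2+\lambda\|f\|_{\mathcal H}^2\Big\},
\qquad \cR_{\rm test}=\E_{(u,y)}\big[(y-\hat f(u))^2\big].
\]
Let $\Sigma$ be the diagonal operator of kernel eigenvalues, $\beta_*$ the coefficients of the target in the eigenbasis, and $\sigma^2$ the noise variance. A widely used prediction for $\cR_{\rm test}$ \cite{SH02,BCP20,CM24} is
\begin{equation}\label{eq:classical}
\frac{\lambda_*^2\ip{\beta_*,(\Sigma+\lambda_*)^{-2}\beta_*}+\sigma^2}{1-\Upsilon},
\qquad n-\frac{\lambda}{\lambda_*}=\Tr\frac{\Sigma}{\Sigma+\lambda_*},
\qquad \Upsilon=\frac1n\Tr\frac{\Sigma^2}{(\Sigma+\lambda_*)^2}.
\end{equation}
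Misiakiewicz and Saeed \cite{MS24} proved it under hypercontractivity and quadratic-form conditions on the leading eigenfunctions, together with a condition on the remaining part of the kernel matrix. They observed that these conditions are hard to check, and asked how far they can be relaxed.

They cannot simply be dropped. Let the inputs be uniform on $n/2$ points with orthonormal features, and let the labels be noiseless. As $\lambda\to0$, formula \eqref{eq:classical} predicts zero error, although a fraction $e^{-2}$ of the inputs is never observed.

This example belongs to a second family of tractable problems, in which each sample interacts with a bounded number of others \cite{Bor08,BL10,Hut21}. Its error is governed by the positions of a few neighbors, whereas \eqref{eq:classical} describes the averaged effect of many weak interactions. A general problem need not belong to either family. It may have near-duplicates, rare categories and high-dimensional variation at once, with no evident way of separating them. We show that a single equation covers all cases, and that it involves no mechanism other than these two.

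\subsection{An operator-valued effective regularization}

Absorb the ridge into the kernel by setting $K=K^\circ/\lambda$, and let $K$ also denote the integral operator with respect to $n$ times the data distribution. For a Poisson sample of mean size $n$, there is an operator $S[K]$ such that the mean predictor is exactly a weighted population ridge estimator:
\[
y-\E\hat f=(I+KS[K])^{-1}y .
\]
Formula \eqref{eq:classical} approximates $S[K]$ by the scalar $\lambda/(n\lambda_*)$. In general $S[K]$ is not even close to a multiplication operator, and its definition involves the inverse of a dense random matrix.

We determine it through an auxiliary kernel $G$ on the same space, chosen so that
\begin{equation}\label{eq:fp}
\big(K^{-1}+S[G]\big)^{-1}(z,z')\;\approx\;\big(G^{-1}+S[G]\big)^{-1}(z,z').
\end{equation}
The kernel $K$ enters only through a population quantity. The approximation is measured entrywise, in an $\ell^4$ norm that does not see dense arrays of small entries. The two sides can therefore be far apart as operators, and $G$ can be much simpler than $K$.

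\subsection{Summary of main results}

\paragraph{Every solution is correct.} If $G$ solves \eqref{eq:fp} approximately, then $S[G]$ is close to $S[K]$. On a common sample, the resolvents of the two Gram matrices are also close entry by entry (Theorem~\ref{thm:comp}).

\paragraph{A sparse solution always exists.} For any accuracy, \eqref{eq:fp} has a solution whose Gram matrix has rows of bounded expected $\ell^1$ norm (Theorem~\ref{thm:local}). The bound does not depend on $n$, the dimension or the distribution. Consequently, $S[K]$ and the resolvent are reproduced by a regression problem on a graph of bounded mean degree (Corollary~\ref{cor:sparse}). Equation \eqref{eq:fp} is thus a substitute for the Marchenko--Pastur equation that needs no concentration of quadratic forms.

\paragraph{Test error.} Solving \eqref{eq:fp} at two nearby values of a parameter gives the test error of KRR with $n$ i.i.d.\ samples. The same two solutions serve for all targets and noise distributions (Theorem~\ref{thm:master}).

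\paragraph{Limitations.} The results are uniform, but they do not give useful rates. The H\"older exponent in Theorem~\ref{thm:comp} is small, and the sparsity level comes from a compactness argument. We do not treat $\lambda=0$. Where the bounds of \cite{MS24} apply, they are much sharper than ours.

\paragraph{Organization.} Section~\ref{sec:main} states the results, Section~\ref{sec:ex} solves \eqref{eq:fp} in two examples, and Section~\ref{sec:outline} outlines the arguments. The appendices contain the complete proofs.

\subsection{Related literature}

Deterministic equivalents for sample covariance matrices with dependent coordinates usually rest on concentration of quadratic forms \cite{BZ08,CM24,MS24}. This condition is necessary for the Marchenko--Pastur law to hold under all projections \cite{Yas16}. Recent work obtains optimal local laws under a strong form of it \cite{FMPW26,MM26}, allows a fluctuating radius \cite{Xie26}, and treats spectral filters \cite{Che26} and anisotropic inputs \cite{RWL26}. In all these results the effective regularization is a scalar. Malzahn and Opper \cite{MO02,MO03} derived input-dependent versions by the replica method. We are not aware of an earlier deterministic equivalent that is proved for all bounded kernels and all distributions.

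The form of \eqref{eq:fp} comes from physics. Computing a self-energy from a simpler system with the same local Green's function is the idea of the coherent potential approximation \cite{Sov67}, of dynamical mean-field theory \cite{GKKR96}, and of the self-energy functional \cite{Pot03}. Its counterpart in free probability is operator-valued subordination \cite{Voi00}. What we prove is that this scheme is sound, and that sparse reference systems suffice, without any underlying lattice or large-dimension limit.

Three further ideas influenced the proofs. Bourgain \cite{Bou18} showed that the self-energy of a weakly random elliptic operator on $\mathbb Z^d$ decays quickly. Our $L^q$ bound is analogous to Meyers' estimate \cite{Mey63}. The contrast between normalizing a diagonal algebra and being free from parts of it in an ultraproduct appears in work of Popa \cite{Pop14}.

\section{Test error of kernel ridge regression}\label{sec:main}

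\subsection{Setting and definitions}

Let $z=(u,\xi)$, where $u$ takes values in a standard Borel space and $\xi$ is an independent uniform variable that generates the label noise. The law $P$ of $z$ has no atoms, and the label is a function $y(z)$. Put $\nu=nP$, and let $\Pi=\{z_i\}$ be a Poisson process of intensity $\nu$. The notation $\|\cdot\|_q$ and $\ip{\cdot,\cdot}$ refers to $L^q(P)$, and a subscript $\nu$ refers to $L^2(\nu)$. We write $\|\cdot\|_{4\to2}$ for the operator norm from $L^4(P)$ to $L^2(P)$.

A function $M(z,z')$ acts as an integral operator with respect to $\nu$. Products of such functions are defined pointwise, by $(MAM')(z,z')=\ip{M(z,\cdot),AM'(\cdot,z')}_\nu$. The entrywise norms are
\[
\|M\|_{(q)}^q=\frac1n\,\E\sum_{i,j}|M(z_i,z_j)|^q=\frac1n\iint|M|^q\,\de\nu\,\de\nu+\frac1n\int|M(z,z)|^q\,\de\nu .
\]

By a \emph{kernel} we mean a function
\[
K(z,z')=\ip{\phi(z),\phi(z')}+\gamma(z)\one\{z=z'\},
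\]
where $\phi$ takes values in a separable Hilbert space and $\gamma\ge0$. We call $\gamma$ the \emph{nugget}. It appears in the Gram matrix $K_\Pi=(K(z_i,z_j))_{ij}$, but not in the integral operator $K=\Phi\Phi^*$, where $\Phi v=\ip{\phi(\cdot),v}$. Let $\cK(\kappa,\tau)$ be the class of kernels with $K(z,z)\le\kappa$ for all $z$ and $\|K\|_\op\le\tau$.

The posterior covariance and its population version, for an operator $S\succeq0$, are
\begin{align*}
V^K_\Pi(z,z')&=K(z,z')-K(z,\Pi)(I+K_\Pi)^{-1}K(\Pi,z'),\\
V(K,S)(z,z')&=\ip{\phi(z),(I+\Phi^*S\Phi)^{-1}\phi(z')}+\gamma(z)\one\{z=z'\}.
\end{align*}
The second formula gives the precise meaning of $(K^{-1}+S)^{-1}$.

\begin{definition}[Effective weight operator]
For a kernel with $K(z,z)\le\kappa$, define $Q[K]$ and $S[K]$ by
\[
\ip{g,Q[K]f}_\nu=\E\big[g_\Pi^\sT(I+K_\Pi)^{-1}f_\Pi\big],\qquad S[K]=\big(Q[K]^{-1}-K\big)^{-1},
\]
where $f_\Pi=(f(z_i))_i$.
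\end{definition}

Appendix~\ref{app:prelim} shows that $(1+\kappa)^{-1}I\preceq S[K]\preceq I$ and $\E V^K_\Pi=V(K,S[K])$. It also shows that the mean residual of KRR trained on $\Pi$ is
\[
\bar r=y-\E\hat f=(I+KS[K])^{-1}y .
\]

\begin{definition}[Defect and locality]
The \emph{defect} of a kernel $G$ in the fixed point equation for $K$ is
\[
\df(K,G)=\big\|V(K,S[G])-V(G,S[G])\big\|_{(4)} .
\]
The kernel $G$ is \emph{$k$-local} if $\sup_z\int|G(z,w)|\,\nu(\de w)\le k$.
\end{definition}

A $0$-local kernel has a diagonal Gram matrix. For a $k$-local kernel, a row of the Gram matrix has on average at most $k/\delta$ off-diagonal entries larger than $\delta$. The squares of the other off-diagonal entries sum on average to at most $k\delta$. By contrast, a general kernel in $\cK(\kappa,\tau)$ can have rows of $\ell^1$ norm of order $\sqrt n$.

\subsection{Assumption}

\begin{assumption}\label{ass}
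The kernel $K=K^\circ/\lambda$ has no nugget, and $K(z,z)\le\kappa$ for all $z$.
\end{assumption}

For a bounded kernel this means that $\lambda$ is at least a constant, so the penalty relative to the mean loss can be of order $1/n$. The effective dimension can be of order $n$, and the training and test errors can differ by a constant factor.

We put no bound on $\|K\|_\op$. For $s\ge0$, set $K_s=V(K,sI)$. Then $K_0=K$, and $K_s\in\cK(\kappa,1/s)$ for $s>0$.

\subsection{A master theorem}

\begin{theorem}[Deterministic equivalent for the test error]\label{thm:master}
For all $\kappa,\eps>0$ there is $s_0>0$ with the following property. For each $s\in(0,s_0]$ there are $\eta>0$ and $k,n_0<\infty$, depending only on $\kappa,\eps,s$, such that the following hold under Assumption~\ref{ass} for all $n\ge n_0$.
\begin{itemize}
\item[(a)] There are $k$-local kernels $G_1,G_2\in\cK(2\kappa,1/s)$ with
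\begin{equation}\label{eq:solve}
\df(K_s,G_1)\le\eta,\qquad \df(K_{2s},G_2)\le\eta .
\end{equation}
\item[(b)] Let $G_1,G_2\in\cK(2\kappa,1/s)$ be any kernels satisfying \eqref{eq:solve}. For $y\in L^2(P)$, define
\begin{equation}\label{eq:R}
\sr=(I+KS[G_1])^{-1}y,\qquad \sR=\|\sr\|_2^2+\Big\langle \sr,\frac{S[G_2]-S[G_1]}{s}\,\sr\Big\rangle .
\end{equation}
Then KRR with $n$ i.i.d.\ samples satisfies
\[
\E\,|\cR_{\rm test}-\sR|\le\eps\cdot\min\big(\|\sr\|_4,\|\bar r\|_4\big)^2 .
\]
\end{itemize}
\end{theorem}

The first term of $\sR$ is the noise plus the squared bias, and the second is the variance of the predictor. The bound is multiplicative whenever one of the two residuals has bounded kurtosis. This condition concerns a single function, and $\sr$ is part of the deterministic output. The target need not lie in the RKHS, and the noise may be heteroscedastic.

\subsection{Comparison and existence}

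Theorem~\ref{thm:master} rests on the next two results, which hold for every $n$ and $P$.

\begin{theorem}[Comparison]\label{thm:comp}
There are $C,c>0$, depending only on $\kappa,\tau$, such that for all $K,G\in\cK(\kappa,\tau)$, each of
\begin{equation}\label{eq:three}
\big\|S[K]-S[G]\big\|_{4\to2},\qquad \E\big\|V^K_\Pi-V^G_\Pi\big\|_{(4)}^4,\qquad
\frac1n\,\E\sum_{i,j}\big|(I+K_\Pi)^{-1}_{ij}-(I+G_\Pi)^{-1}_{ij}\big|^4
\end{equation}
is at most $C\df(K,G)^c$.
\end{theorem}

\begin{theorem}[Local solutions]\label{thm:local}
For all $\kappa,\tau,\eta>0$ there is $k<\infty$ such that every $K\in\cK(\kappa,\tau)$ admits a $k$-local $G\in\cK(2\kappa,\tau)$ with $\df(K,G)\le\eta$.
\end{theorem}

\begin{corollary}[A model of bounded degree]\label{cor:sparse}
For all $\kappa,\tau,\eps>0$ there is $k<\infty$ such that every $K\in\cK(\kappa,\tau)$ admits a kernel $G$ with
\[
G(z,z)\le3\kappa,\qquad \nu\{w:G(z,w)\ne0\}\le k\qquad\text{for all }z,
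\]
for which the three quantities in \eqref{eq:three} are at most $\eps$.
\end{corollary}

In particular, the sparse model reproduces the predictive variances and leverage scores of the original problem on the same sample. It therefore also gives the Stieltjes transform of the kernel matrix, which determines the denominator of generalized cross-validation.

\section{Two examples}\label{sec:ex}

\subsection{A short-range kernel plus a high-dimensional kernel}

Let $K=K^a+K^b$, where both kernels satisfy Assumption~\ref{ass} and $K^a$ is $k$-local. For instance, $K^a$ may be a Laplace kernel of bandwidth $n^{-1/d_0}$ on $d_0$ coordinates with bounded density. It may also be the indicator that two inputs share a category, when categories have probability $O(1/n)$.

For $K^b$, put $\psi=(I+\Phi_b^*\Phi_b)^{-1/2}\phi_b$, and assume that for all vectors $v$ and operators $B$,
\begin{equation}\label{eq:hyp}
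\|\ip{v,\psi}\|_4\le A\|\ip{v,\psi}\|_2,\qquad \Var\ip{\psi,B\psi}\le\delta^2\|B\|_\op^2 .
\end{equation}
These are moment versions of \cite[Assumption 1(a)]{MS24}, with $\delta$ of order $\varphi_1/\sqrt n$. The dependence between the two feature maps is arbitrary.

\begin{proposition}\label{prop:sum}
For $s\in(0,1]$ there is a constant $\gamma\in[0,\kappa]$ such that $G=K^a_s+\gamma\one\{z=z'\}$ satisfies
\[
\gamma=\frac1n\Tr V\big(K^b,S[G]+sI\big).
\]
For this $G$ we have $\df(K_s,G)\le C(\delta+1/n)^c$, where $C,c>0$ depend only on $\kappa,k,A$.
\end{proposition}

Thus the high-dimensional part acts on the short-range part as an additional ridge, fixed by one scalar equation.

When $K^a=0$, the operator $S[G]$ is a scalar $\varsigma_s$, which solves
\[
\frac1{\varsigma_s}=1+\frac1n\Tr K\big(I+(\varsigma_s+s)K\big)^{-1}.
\]
At $s=0$ this gives $\varsigma_0=\lambda/(n\lambda_*)$ and $1+\partial_s\varsigma_0=1/(1-\Upsilon)$. Since $1-\Upsilon\ge\varsigma_0\ge1/(1+\kappa)$, the difference quotient in \eqref{eq:R} converges uniformly as $s\to0$. We recover \eqref{eq:classical}.

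\subsection{Repeated inputs}

Let $u$ be uniform on $n/\ell$ points, with $\ell>0$ fixed, and let the labels be noiseless. Suppose that $K$ is invariant under a transitive group of permutations of these points. We try $G=g\one\{u=u'\}$.

Let $N\sim{\rm Poisson}(\ell)$, $W=g/(1+gN)$ and $v=\E W$. Then $\E V^G_\Pi=v\one\{u=u'\}$, and $S[G]$ acts on functions of $u$ as a scalar $\varsigma$. The fixed point equation on $\{u=u'\}$ is
\[
v=\frac{g}{1+g\ell\varsigma}=\frac1n\Tr V\big(K,(\varsigma+s)I\big).
\]
It has a solution $g\in(0,K_s(z,z)]$ by the intermediate value theorem, using Jensen's inequality at the right endpoint. With $V=V(K,(\varsigma+s)I)$, we get
\[
\df(K_s,G)^4\le\kappa(1+\kappa)\max_{u\ne u'}V(u,u')^2 .
\]

When this maximum tends to zero, Theorem~\ref{thm:master} applies. Set $\lambda_*=\lambda/(n\varsigma)$, and define $\Upsilon$ from this value as in \eqref{eq:classical}. Differentiating at $s=0$ turns \eqref{eq:R} into
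\begin{equation}\label{eq:rep}
\frac{\lambda_*^2\ip{\beta_*,(\Sigma+\lambda_*)^{-2}\beta_*}}{1-\chi\Upsilon},\qquad \chi=\frac{\Var W}{\ell\,\varsigma^2v^2\,\E W^2}.
\end{equation}
The limit is again uniform, because $V\preceq I/\varsigma$ implies
\[
1-\chi\Upsilon\ge\frac{\E[W(g-W)]}{g\,\E[g-W]}\ge\frac{e^{-\ell}}{(1+\kappa)^2}.
\]
Equations of this kind were proposed for the bootstrap in \cite{MO03}.

As $\ell\to0$, we have $\chi\to1$ and \eqref{eq:rep} becomes \eqref{eq:classical}. For $K=\kappa\one\{u=u'\}$ it equals $\|y\|_2^2\,\E(1+\kappa N)^{-2}$. As $\kappa\to\infty$ this tends to $e^{-\ell}\|y\|_2^2$, the error on unseen inputs from the introduction.

\section{Outline of the proofs}\label{sec:outline}

Let $U^K$ be the random linear map that sends the mean residual of KRR to its actual residual, so that $\E U^K=I$. The main estimate says that $U^K$ and $U^G\otimes U^K$ are bounded on $L^q$ for some $q>2$. Hence they cannot turn a dense array of small entries into one with many large entries. For a large ridge we prove an $L^4$ bound from the Poincar\'e inequality. We reach the given ridge by complex interpolation.

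An exact identity then expresses $S[G]-S[K]$ through the diagonal of $(U^G\otimes U^K)\Delta_0$. Here $\Delta_0$ is the difference between the two sides of \eqref{eq:fp}, plus a term involving $S[G]-S[K]$ itself. That term can be absorbed when $K$ and $G$ are close. A chain of intermediate kernels reduces Theorem~\ref{thm:comp} to this case (Appendix~\ref{app:comp}).

For Theorem~\ref{thm:local}, we project $\E V^K_\Pi$ onto the local kernels in an ultraproduct. The $L^q$ bound shows that the projection commutes with $S[K]$. This lets us solve \eqref{eq:fp} for $G$ (Appendix~\ref{app:local}).

Finally, the variance of the predictor is the derivative of $\ip{\bar r,S[K_s]\bar r}$ at $s=0$. Appendix~\ref{app:test} shows that it is uniformly approximated by a difference quotient.

\appendix

\section{Proof of the comparison theorem}\label{app:comp}

In Appendices~\ref{app:comp} and~\ref{app:local}, the constants $C,c>0$ depend only on $\kappa,\tau$ unless stated otherwise. Triple bars include the expectation: $\nn{X}_q=(\E\|X\|_q^q)^{1/q}$, and similarly for $\nn{\cdot}_{(q)}$. Row and column norms are taken in $L^2(\nu)$. The row norms of a kernel in $\cK(\kappa,\tau)$ are at most $\sqrt{\kappa\tau}$.

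\subsection{Preliminaries}\label{app:prelim}

\paragraph{Poisson calculus.} Write $D_wZ=Z(\Pi\cup\{w\})-Z(\Pi)$. We use Mecke's formula
\[
\E\sum_{w\in\Pi}H(w,\Pi\setminus\{w\})=\int\E H(w,\Pi)\,\nu(\de w),
\]
and the Poincar\'e inequality $\Var Z\le\E\int|D_wZ|^2\nu(\de w)$ \cite{LP17}. Applying the latter to $Z$ and $Z^2$, for centered real $Z$, gives
\begin{equation}\label{eq:P4}
\E|Z-\E Z|^4\le C\,\E\Big[\Big(\int|D_wZ|^2\nu(\de w)\Big)^2+\int|D_wZ|^4\nu(\de w)\Big]
\end{equation}
whenever $Z$ has a finite fourth moment. The complex case follows by taking real and imaginary parts.

A \emph{$\rho$-coupled pair} is $\Pi=\Pi_0\cup\Pi_1$ and $\Pi'=\Pi_0\cup\Pi_2$, where the $\Pi_i$ are independent with intensities $\rho\nu$, $(1-\rho)\nu$, $(1-\rho)\nu$. Primes refer to $\Pi'$. If $H$ grows at most polynomially in the number of points, differentiating in the three intensities gives
\begin{equation}\label{eq:rho}
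\frac{\de}{\de\rho}\E H(\Pi,\Pi')=\int\E\big[D_wD'_wH\big]\,\nu(\de w).
\end{equation}

\paragraph{Deterministic bounds.} The operator $(I+KS)^{-1}=I-V(K,S)S$ acts pointwise. The resolvent identities
\begin{align}
V(K',S)-V(K,S)&=(I+KS)^{-1}(K'-K)(I+SK')^{-1},\label{eq:res1}\\
V(K,S)-V(K,S')&=V(K,S)(S'-S)V(K,S')\label{eq:res2}
\end{align}
hold pointwise, including on the diagonal. If the operator norm and the row and column norms of $N$ are at most $L$, then
\begin{equation}\label{eq:HS}
\|NM\|_{(2)},\ \|MN\|_{(2)}\le\frac{2L}{\sqrt n}\|M\|_\HS,\qquad \|XN\|_\HS\le2L\sqrt n\,\|X\|_{4\to2}.
\end{equation}
The first bound uses Cauchy--Schwarz on the diagonal. For the second, let $\mathsf g$ be a Gaussian white noise. Then $\|XN\|_\HS^2=n\E\|XN\mathsf g\|_2^2$ and $\E\|N\mathsf g\|_4^4\le3L^4$.

\begin{lemma}\label{lem:S}
Let $K(z,z)\le\kappa$. The operator $S[\zeta K]$ is well defined and holomorphic for $\Re\zeta>0$, with norm at most $1$. Moreover, $(1+\kappa)^{-1}I\preceq S[K]\preceq I$.
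\end{lemma}

\begin{proof}
For any real function $a$,
\[
f_\Pi^\sT(I+K_\Pi)^{-1}f_\Pi\ge2a_\Pi^\sT f_\Pi-a_\Pi^\sT(I+K_\Pi)a_\Pi .
\]
Taking expectations and optimizing over $a$ gives $Q[K]\succeq((1+\kappa)I+K)^{-1}$. Hence $Q[K]^{-1}-K\preceq(1+\kappa)I$. Since $\Re(1+\zeta x)^{-1}\ge c_\zeta(1+x)^{-1}$ for $x\ge0$, the operator $Q=Q[\zeta K]$ is invertible.

Let $\alpha=(I+\zeta K_\Pi)^{-1}f_\Pi$ and $a=Qf$. The measure $\sum_i\alpha_i\delta_{z_i}$ has mean $a\nu$. Therefore
\[
\ip{\bar a,(Q^{-1}-\zeta K)a}_\nu=\E|\alpha|^2+\zeta\big(\E[\alpha^*K_\Pi\alpha]-\ip{\bar a,Ka}_\nu\big).
\]
The bracket is nonnegative by Jensen's inequality, and $\E|\alpha|^2\ge\|a\|_\nu^2$ by Cauchy--Schwarz. Thus $\Re(Q^{-1}-\zeta K)\succeq I$, which proves the remaining claims.
\end{proof}

\paragraph{Residual operators.} We make the following definitions for $K$, and in the same way for $\zeta K$:
\[
h(z)=(I+K_\Pi)^{-1}K(\Pi,z),\qquad \mu_z=\delta_z-\sum_ih_i(z)\delta_{z_i},\qquad Rf(z)=\int f\,\de\mu_z,
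\]
\[
\alpha f=\sum_i\big[(I+K_\Pi)^{-1}f_\Pi\big]_i\delta_{z_i},\qquad t(w)=\frac1{1+V_\Pi(w,w)},\qquad b(z,w)=t(w)V_\Pi(z,w).
\]
Thus $Rf$ is the residual of KRR with labels $f$. For distinct $z,w\notin\Pi$, block inversion gives
\begin{equation}\label{eq:update}
D_w(\alpha f)=t(w)\,Rf(w)\,\mu_w,\qquad D_w\mu_z=-b(z,w)\,\mu_w .
\end{equation}
Put $S=S[K]$ and $U=R(I+KS)$. Mecke's formula gives $\E R=I-KQ$ and $Qf=\E[t\,Rf]$. Since $Q(I+KS)=S$, we obtain
\begin{equation}\label{eq:U}
\E\,Uf=f,\qquad Sf=\E[t\,Uf].
\end{equation}
In particular $\E R=(I+KS)^{-1}$. This proves the formulas for $\bar r$ and $\E V_\Pi$ in Section~\ref{sec:main}.

Let $K\in\cK(\kappa,\tau)$, and let $X$ be the matrix with rows $\phi(z_i)$. Since $XX^\sT\preceq K_\Pi$, spectral calculus gives, for $\Re\zeta>0$,
\[
\|\zeta(I+\zeta K_\Pi)^{-1}X\|_\op\le|\zeta|^{1/2},\qquad \|\zeta X^\sT(I+\zeta K_\Pi)^{-1}X\|_\op\le1 .
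\]
Hence, for the kernel $\zeta K$, every sample $\Pi$ and all $z\notin\Pi$,
\begin{equation}\label{eq:h}
|h(z)|^2\le|\zeta|\kappa,\qquad \int|h(z)^\sT v|^2\nu(\de z)\le|\zeta|\tau|v|^2 .
\end{equation}
Likewise the entries, row norms, column norms and operator norm of $V_\Pi$ are at most $C|\zeta|$. The same holds for $b$ when $\zeta=1$ or $|\zeta|$ is small.

\subsection{An \texorpdfstring{$L^q$}{Lq} bound for the residual operator}

\begin{lemma}\label{lem:Lq}
There is $q\in(2,4)$, depending only on $\kappa,\tau$, such that for all $G,K\in\cK(\kappa,\tau)$, all $\rho$-coupled pairs and $p\in\{2,q\}$,
\[
\nn{U^Kf}_p\le C\|f\|_p,\qquad \nn{(U^G_\Pi\otimes U^K_{\Pi'})\Delta}_{(p)}\le C\|\Delta\|_{(p)} .
\]
Consequently $S[K]$ has norm at most $C$ on $L^q$ and on $L^{q'}$, where $1/q+1/q'=1$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:U} and self-adjointness. For the others, replace $(G,K)$ by $(\zeta G,\zeta K)$, where $\Re\zeta>0$ and $|\zeta|\le2$.

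\step{Step 1: $p=2$ and all $\zeta$.}
By Lemma~\ref{lem:S} and Cauchy--Schwarz, the deterministic factor $I+\zeta KS[\zeta K]$ is bounded for $\|\cdot\|_2$. It is also bounded for $\|\cdot\|_{(2)}$, acting in either variable. The same holds for $G$. By \eqref{eq:h}, $\nn{Rf}_2\le C\|f\|_2$. Next,
\[
(R\otimes R')\Delta(x,y)=\Delta(x,y)-h(x)^\sT\Delta(\Pi,y)-\Delta(x,\Pi')h'(y)+h(x)^\sT\Delta(\Pi,\Pi')h'(y).
\]
Use \eqref{eq:h} both on and off the diagonal. The quantity $n\|\cdot\|_{(2)}^2$ is at most $C\int|\Delta(\Pi,y)|^2\nu(\de y)$ for the second term, and similarly for the third. For the fourth it is at most $C\|\Delta(\Pi,\Pi')\|_F^2$. Each of these bounds has expectation at most $Cn\|\Delta\|_{(2)}^2$.

\step{Step 2: $p=4$ and small $\zeta$.}
Let $\beta=C|\zeta|\le1$ bound the entries, row norms, column norms and operator norms of $b$ and $b'$. For bounded $\Delta$, put
\[
F=(U\otimes U')\Delta,\qquad m=\sup_\rho\nn{F}_{(4)}<\infty .
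\]
By \eqref{eq:update}, adding $w$ to any of $\Pi_0,\Pi_1,\Pi_2$ changes $F(x,y)$ by at most
\[
|b(x,w)F(w,y)|+|b'(y,w)F(x,w)|+|b(x,w)b'(y,w)F(w,w)|.
\]
By \eqref{eq:P4} and Cauchy--Schwarz, $\E|F(x,y)-\E F(x,y)|^4$ is therefore at most
\[
C\beta^2\,\E\int\Big(|b(x,w)|^2|F(w,y)|^4+|b'(y,w)|^2|F(x,w)|^4+|b(x,w)b'(y,w)|^2|F(w,w)|^4\Big)\nu(\de w).
\]
Integrate over $(x,y)$, and separately over $x=y$. This gives $\nn{F-\E F}_{(4)}\le C\beta m$.

At $\rho=0$ we have $\E F=\Delta$, by \eqref{eq:U}. By \eqref{eq:rho}, $\frac{\de}{\de\rho}\E F=\E M$, where
\[
M(x,y)=\int b(x,w)F(w,w)b'(y,w)\,\nu(\de w).
\]
Let $N(x)^2=\int|b(x,w)F(w,w)|^2\nu(\de w)$. Both $\sup_y|M(x,y)|$ and $\|M(x,\cdot)\|_\nu$ are at most $\beta N(x)$. Hence
\[
n\|M\|_{(4)}^4\le2\beta^4\int N^4\,\de\nu\le2\beta^8\int|F(w,w)|^4\nu(\de w).
\]
Altogether $m\le\|\Delta\|_{(4)}+C\beta m$. So $m\le2\|\Delta\|_{(4)}$ for $|\zeta|\le\zeta_0$, where $\zeta_0\in(0,1)$ depends only on $\kappa,\tau$.

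For a function $f$, we have $\E Uf=f$ and $D_wUf(x)=-b(x,w)Uf(w)$. The same fluctuation estimate gives $\nn{Uf}_4\le2\|f\|_4$.

\step{Step 3: Interpolation.}
We use the following case of Stein's theorem \cite{Ste56}. Let $T_\omega$ be linear maps whose pairings with simple functions are bounded and continuous on $0\le\Re\omega\le1$, and holomorphic inside. Suppose that their norm is at most $C$ on $L^2$ for $\Re\omega=0$, and on $L^4$ for $\Re\omega=1$. Then $T_\omega$ has norm at most $C$ on $L^q$, where $1/q=1/2-\Re\omega/4$.

Map the region $\{\zeta_0<|\zeta|<2,\ |\arg\zeta|<\pi/4\}$ conformally onto the strip. Send its inner arc to $\Re\omega=1$ and the rest of its boundary to $\Re\omega=0$. Lemma~\ref{lem:S} and Steps 1 and 2 verify the hypotheses. The point $\zeta=1$ is interior, so the lemma follows.
\end{proof}

\subsection{An exact identity}

From now on $\zeta=1$. Write $S_K=S[K]$ and $Q_K=Q[K]$, and similarly for $G$. For a $\rho$-coupled pair, define
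\[
F_\rho=(R^G_\Pi\otimes R^K_{\Pi'})(K-G)=(U^G_\Pi\otimes U^K_{\Pi'})\Delta_0,\qquad \Delta_0=(I+GS_G)^{-1}(K-G)(I+S_KK)^{-1}.
\]
Let $d_\rho(w)=F_\rho(w,w)$ and $d=\sup_\rho\nn{d_\rho}_2$.

\begin{lemma}\label{lem:id}
For $G,K\in\cK(\kappa,\tau)$, we have $F_1=V^K_\Pi-V^G_\Pi$ and
\[
\|(S_G-S_K)V(K,S_K)\|_\HS\le C\sqrt n\,d,\qquad \|S_G-S_K\|_{4\to2}\le Cd^c .
\]
\end{lemma}

\begin{proof}
Since $V^K_\Pi(\Pi,y)=h^K(y)$, at $\rho=1$ we have
\[
(R^G\otimes R^K)K(x,y)=V^K_\Pi(x,y)-h^G(x)^\sT h^K(y).
\]
Likewise $(R^G\otimes R^K)G(x,y)=V^G_\Pi(x,y)-h^G(x)^\sT h^K(y)$. Subtracting gives the first claim.

For bounded $a,r$, let $g=(I+GS_G)a$ and $f=(I+KS_K)r$. Consider
\[
H=\iint(K-G)\,\de(\alpha^G_\Pi g)\,\de(\alpha^K_{\Pi'}f).
\]
Its mean is $\ip{g,(Q_G-Q_K)f}_\nu$ at $\rho=1$, and $\ip{Q_Gg,(K-G)Q_Kf}_\nu$ at $\rho=0$. The difference is
\[
\ip{Q_Gg,(S_K^{-1}-S_G^{-1})Q_Kf}_\nu=\ip{a,(S_G-S_K)r}_\nu .
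\]
By \eqref{eq:rho} and \eqref{eq:update},
\[
\ip{a,(S_G-S_K)r}=\int_0^1\E\big\langle t^G_\Pi\,U^G_\Pi a,\ d_\rho\,t^K_{\Pi'}\,U^K_{\Pi'}r\big\rangle\,\de\rho .
\]
Since $0<t\le1$ and $\nn{U^Ga}_2\le C\|a\|_2$, it follows that
\begin{equation}\label{eq:key}
\|(S_G-S_K)r\|_2^2\le C\int_0^1\nn{d_\rho\,U^K_{\Pi'}r}_2^2\,\de\rho .
\end{equation}
For $r=V(K,S_K)(\cdot,z)$, we have $U^K_{\Pi'}r=V^K_{\Pi'}(\cdot,z)$ almost everywhere. The row norms of $V^K_{\Pi'}$ are bounded. Integrating \eqref{eq:key} over $z$ therefore gives the second claim.

For the third claim, we first show that $\nn{d_\rho}_m\le C_m$ for every integer $m\ge1$. Let $N=K+G$ and $\|\mu\|_N^2=\iint N\,\de\mu\,\de\mu$. Then
\[
|d_\rho(w)|\le\|\mu_w\|_N\|\mu'_w\|_N,\qquad \|\mu_w\|_N^2\le4\kappa+2h(w)^\sT N_\Pi h(w).
\]
By Jensen's inequality and \eqref{eq:h}, $\int(h^\sT N_\Pi h)^m\de\nu\le\kappa^{m-1}\tau\Tr N_\Pi^m$. It remains to show that $\E\Tr N_\Pi^m\le C_mn$.

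The nugget is bounded and can be discarded. Let $A=\sum_i\phi(z_i)\phi(z_i)^\sT$, where $\phi$ is a feature map of $N$. Mecke's formula gives
\[
\E\Tr A^{m+1}=\int\E\ip{\phi,(A+\phi\phi^\sT)^m\phi}\,\de\nu\le C_m\Big(n+\sum_{j=1}^m\E\Tr A^j\Big).
\]
Here we expanded the power, and used $\ip{\phi,A^i\phi}\ip{\phi,A^j\phi}\le|\phi|^2\ip{\phi,A^{i+j}\phi}$ and $\int\phi\phi^\sT\de\nu\preceq2\tau I$. Induction on $m$ completes the moment bound.

Now take $p$ with $1/p+1/q=1/2$. Interpolating between $L^2$ and a high moment gives $\nn{d_\rho}_p\le Cd^c$. The third claim follows from \eqref{eq:key}, H\"older's inequality and Lemma~\ref{lem:Lq}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Let $S=S[G]$, $\Delta=V(K,S)-V(G,S)$ and $\eta=\|\Delta\|_{(4)}$. We have $\eta\le C$ and $\|\Delta\|_{(2)}\le C$. Hence $\|\Delta\|_{(q)}\le C\eta^c$.

\step{Step 1: A chain of kernels.}
For an integer $J$ and $0\le j\le J$, let $V_j=V(G,S)+j\Delta/J$. It is a convex combination of $V(G,S)$ and $V(K,S)$. So it belongs to $\cK(\kappa,\tau)$, and since $S\preceq I$,
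\[
S^{1/2}V_jS^{1/2}\preceq\theta I,\qquad \theta=\frac{\tau}{1+\tau}.
\]
Let $\psi_j$ be a feature map of $V_j$. Define $H_j$ to be the kernel with feature map $(I-\Psi_j^*S\Psi_j)^{-1/2}\psi_j$ and the same nugget as $V_j$. Then
\[
V(H_j,S)=V_j,\qquad H_j\in\cK\big(\kappa(1+\tau),\tau(1+\tau)\big).
\]
By \eqref{eq:res1}, $H_0=G$ and $H_J=K$. We apply the lemmas in this larger class, so their constants do not depend on $J$.

\step{Step 2: One link.}
Put $S_j=S[H_j]$, $\bar V_j=V(H_j,S_j)$ and $e_j=\|S_j-S\|_{4\to2}$. Define $\Delta_0$, $F_\rho$ and $d$ for the pair $(H_j,H_{j+1})$. By \eqref{eq:res1},
\[
\Delta_0=\big(I-\bar V_j(S_j-S)\big)\,\frac\Delta J\,\big(I-(S_{j+1}-S)\bar V_{j+1}\big).
\]
By \eqref{eq:HS} and Lemma~\ref{lem:id},
\[
\|\bar V_j(S_j-S)\|_\HS\le C\sqrt n\,e_j,\qquad \|(S_{j+1}-S)\bar V_{j+1}\|_\HS\le C\sqrt n\,(e_j+d).
\]
The operator, row and column norms of $\Delta$ are bounded. Expanding the product and using Cauchy--Schwarz on the diagonal gives
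\[
\|\Delta_0-\Delta/J\|_{(2)}\le\frac CJ(e_j+d).
\]

Apply Lemma~\ref{lem:Lq} to $\Delta/J$ with exponent $q$, and to the remainder with exponent $2$. We obtain $F_\rho=F'+F''$, with
\[
\nn{F'}_{(q)}\le C\eta^c,\qquad \nn{F''}_{(2)}\le\frac CJ(e_j+d).
\]
In particular $d\le C\eta^c+C(e_j+d)/J$. Fix $J\ge2C$. Then $d\le C(\eta^c+e_j)$, and Lemma~\ref{lem:id} gives
\[
e_{j+1}\le e_j+C(\eta^c+e_j)^c .
\]

\step{Step 3: Conclusion.}
Since $e_0=0$ and $J$ is a constant, $e_j\le C\eta^c$ for all $j$, with a smaller $c$. This bounds the first quantity in \eqref{eq:three}.

The function $F_1=V_\Pi^{H_{j+1}}-V_\Pi^{H_j}$ is bounded, so $|F_1|^4\le C(|F'|^q+|F''|^2)$. Summing over the links bounds the second quantity.

For the third, use the Schur complement formula. The principal submatrix of $(I+K_\Pi)^{-1}$ on a set $B\subset\Pi$ is the inverse of $I+V^K_{\Pi\setminus B}(B,B)$. Let $F=V^K_{\Pi\setminus B}-V^G_{\Pi\setminus B}$. Taking $B=\{x\}$, the diagonal entries of the two resolvents differ by at most $|F(x,x)|$. Taking $B=\{x,y\}$, the off-diagonal entries differ by at most
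\[
C|F(x,y)|+C\,|V^G_{\Pi\setminus B}(x,y)|\,\big(|F(x,x)|+|F(y,y)|\big).
\]
By Mecke's formula and the bound on row norms, the third quantity is at most $C$ times the second. \qed

\section{Existence of local solutions}\label{app:local}

\subsection{Proof of Theorem~\ref{thm:local}}

Call a function $\Gamma(z,w)$ \emph{$k$-bounded} if its entries and the $L^1(\nu)$ norms of all its rows and columns are at most $k$. We prove that $G$ can be taken of the form
\begin{equation}\label{eq:form}
G=\Gamma\Gamma^*+\gamma\one\{z=z'\},\qquad \Gamma\Gamma^*\in\cK(\kappa,\tau),\quad 0\le\gamma\le\kappa,\quad \Gamma\text{ is $k_0$-bounded},
\end{equation}
with $k_0=k_0(\kappa,\tau,\eta)$. Such a kernel is $k_0^2$-local.

Suppose this is false. Then for each $j$ there is a problem $(P_j,n_j,K_j)$ for which $k_0=j$ fails. Fix a nonprincipal ultrafilter and suppress the index $j$. All limits below are taken along the ultrafilter.

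Let $\mathfrak H$ be the Hilbert space of sequences of Hilbert--Schmidt operators on $L^2(\nu)$ with $\|M\|_\HS^2=O(n)$, modulo null sequences. Its inner product and norm are
\[
(M,N)=\lim\frac1n\Tr M^*N,\qquad |M|=(M,M)^{1/2}.
\]
Let $\cL_0$ be the set of sequences that are $k$-bounded for some fixed $k$. It is an algebra closed under adjoints, and its elements have bounded operator norm by Schur's test. Let $\cL$ be its closure in $\mathfrak H$, and $\mathcal E$ the orthogonal projection onto $\cL$. Put $S=S[K]$ and $\bar V=V(K,S)$.

\step{Step 1: Operations that preserve $\cL$.}
Call a norm-bounded sequence of self-adjoint operators $B$ a \emph{multiplier} if $B\cL\subset\cL$. Left and right multiplication by a multiplier then commute with $\mathcal E$. Continuous functions of multipliers are multipliers, by polynomial approximation. Indicators of sets are multipliers, and so are self-adjoint norm-bounded sequences in $\cL$.

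The operator $S$ is a multiplier. To see this, let $M\in\cL_0$ and $N=SM$. By Lemma~\ref{lem:Lq}, the columns of $N$ are uniformly bounded in $L^{q'}(\nu)$, $L^2(\nu)$ and $L^q(\nu)$. Let $\varrho(z)$ be the norm of row $z$ of $N$. Applying the $L^q$ bound to $M\mathsf g$, with $\mathsf g$ a white noise, gives $\int\varrho^q\de\nu=O(n)$. The truncation
\[
N(z,w)\,\one\big\{\delta\le|N(z,w)|\le1/\delta,\ \varrho(z)\le1/\delta\big\}
\]
belongs to $\cL_0$. Its squared distance from $N$ is $O(\delta^{2-q'}+\delta^{q-2})$. Hence $N\in\cL$.

Finally, let $M\in\cL$ be self-adjoint, and let $f$ be Lipschitz and linear near zero. Then $f(M)\in\cL$. Indeed, $\|f(M)-f(M')\|_\HS\le{\rm Lip}(f)\|M-M'\|_\HS$, so we may assume $M\in\cL_0$. In that case $f(M)=g(M)M$, where $g(x)=f(x)/x$ is continuous.

\step{Step 2: Projecting the posterior covariance.}
Let $Y'=S^{1/2}\bar VS^{1/2}$ and $Y=\mathcal EY'$. We have $0\preceq Y'\preceq\theta I$ with $\theta=\tau/(1+\tau)$, and $\Tr Y'\le\kappa n$. For $f$ as in Step 1,
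\[
(f(Y),Y)=(f(Y),Y').
\]
For $f(x)=(x-\theta)_+$ and for $f(x)=(-x-\delta)_+$, this identity forces $f(Y)=0$. For the truncation $f$ of $x$ to $[-\delta,\delta]$, it gives $|f(Y)|^2\le\delta\kappa$. Letting $\delta\to0$, we may choose a representative with $0\preceq Y\preceq\theta I$.

Define two elements of $\cL$ by
\[
X=S^{-1/2}YS^{-1/2}=\mathcal E\bar V,\qquad H=S^{-1/2}Y(I-Y)^{-1}S^{-1/2}.
\]
Then $X=(I+HS)^{-1}H$. Replacing $Y$ by $Y'$ in the formula for $H$ gives $K$. Convexity of the inverse gives
\[
(I-Y')^{-1}\succeq(I-Y)^{-1}+(I-Y)^{-1}(Y'-Y)(I-Y)^{-1},
\]
and the last term is orthogonal to $\cL$. Therefore
\begin{equation}\label{eq:dom}
(Z,H)\le(Z,K),\qquad (Z,X)=(Z,\bar V)\qquad\text{for all positive semidefinite }Z\in\cL .
\end{equation}
Taking $Z=(H-\tau)_+$ shows that this element vanishes. Taking $Z=\min(H,\eps)$ shows that $|\min(H,\eps)|^2\le\eps\kappa$.

\step{Step 3: The diagonal.}
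Fix a small $\eps>0$. Choose a Lipschitz function $f\ge0$ that vanishes on $(-\infty,\eps/2]$ and satisfies $f(x)^2\le\min(x,\tau)$ for $x\ge0$, with equality for $x\ge\eps$. Put
\[
B=f(H),\qquad X_B=B(I+BSB)^{-1}B .
\]
Both belong to $\cL$ and have rank $O(n)$. Moreover $B^2\preceq H$ and $X_B\preceq X$. By Step 2 and \eqref{eq:res1}, $|B^2-H|\le\sqrt{\eps\kappa}$ and $|X_B-X|\le C\sqrt\eps$.

Regard $B^2$ as the kernel with feature map $z\mapsto B(z,\cdot)$, so that $X_B=V(B^2,S)$. We claim that, for $(M,N)=(B^2,K)$ and for $(M,N)=(X_B,\bar V)$,
\begin{equation}\label{eq:diag}
\int\big(M(z,z)-N(z,z)\big)_+\,\de\nu=o(n).
\end{equation}
Let $E=\{z:M(z,z)>N(z,z)\}$, $A=\one_EM\one_E$ and $Z=\min(A/\delta,1)$. Then $Z\in\cL$ and $0\preceq Z\preceq\one_E$. By \eqref{eq:dom},
\[
\int_EM(z,z)\,\de\nu\le\Tr ZM+\delta\operatorname{rank}M\le\int_EN(z,z)\,\de\nu+o(n)+\delta\,O(n).
\]
Letting $\delta\to0$ proves \eqref{eq:diag}. In particular $|B|^2\le\kappa$.

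\step{Step 4: An exactly local kernel.}
Choose a self-adjoint element of $\cL_0$ within distance $\eps$ of $B$. Truncating its spectrum to $[-\sqrt\tau,\sqrt\tau]$ does not increase this distance. Approximating the truncation by a polynomial without constant term gives $\Gamma_1\in\cL_0$ with $\|\Gamma_1\|_\op\le\sqrt\tau$ and $|\Gamma_1-B|\le2\eps$.

Let $\Gamma\in\cL_0$ be obtained from $\Gamma_1$ by rescaling each row of norm larger than $\sqrt\kappa$ to have norm $\sqrt\kappa$. This operation is a Hilbert--Schmidt contraction, and it fixes $B$ in $\mathfrak H$ by \eqref{eq:diag}. Hence $|\Gamma-B|\le2\eps$ and $\Gamma\Gamma^*\in\cK(\kappa,\tau)$.

Put $X_\Gamma=\Gamma(I+\Gamma^*S\Gamma)^{-1}\Gamma^*$. Expand $X_\Gamma-X_B$ by the resolvent identity. Each term contains a factor $\Gamma-B$ and a further factor $\Gamma$ or $B$, up to adjoints. So $|X_\Gamma-X_B|\le C\eps$, and the trace norm of this difference is at most $C\eps n$. Together with \eqref{eq:diag}, this gives
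\[
\int\big(X_\Gamma(z,z)-\bar V(z,z)\big)_+\,\de\nu\le C\eps n+o(n).
\]

Define $G$ by \eqref{eq:form}, with $\gamma(z)=(\bar V(z,z)-X_\Gamma(z,z))_+$. Let $M=\bar V-V(G,S)$. The diagonal contributes at most $C\eps$ to $\lim\|M\|_{(4)}^4$. The entries and row norms of $M$ are bounded, so its entrywise cube $M^{\circ3}$ lies in $\cL_0$ and has norm at most $C$. The off-diagonal contribution is therefore
\[
(M^{\circ3},\bar V-X_\Gamma)=(M^{\circ3},X-X_\Gamma)\le C\sqrt\eps .
\]
We have shown that $\lim\df(G,K)\le C\eps^{1/8}$.

\step{Step 5: Conclusion.}
Theorem~\ref{thm:comp}, with the roles of $K$ and $G$ exchanged, gives $\lim\|S[G]-S\|_{4\to2}\le C\eps^c$. By \eqref{eq:res2} and \eqref{eq:HS}, replacing $S$ by $S[G]$ changes $V(K,\cdot)$ and $V(G,\cdot)$ by at most $C\eps^c$ in $\|\cdot\|_{(2)}$. Their entries are bounded, so the same holds in $\|\cdot\|_{(4)}$ with a smaller $c$. Thus $\lim\df(K,G)\le C\eps^c$.

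For small $\eps$ this is less than $\eta$, while $\Gamma$ is $k_0$-bounded for a fixed $k_0$. This contradicts the choice of the sequence. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

By Theorems~\ref{thm:comp} and~\ref{thm:local}, there is a kernel $G$ of the form \eqref{eq:form} for which the quantities in \eqref{eq:three} are as small as we wish. Constants in this proof may depend on $k_0$.

Delete the entries of $\Gamma$ of modulus less than $\delta$. This changes $\Gamma\Gamma^*$ by at most $C\sqrt\delta$ in $\|\cdot\|_{(2)}$. Every row and column of $\Gamma$ is now supported on a set of mass at most $k_0/\delta$.

Draw a Poisson process $\Xi$ of intensity $L\nu$, and take the feature map $(L^{-1/2}\Gamma(z,w))_{w\in\Xi}$. The mean squared $\|\cdot\|_{(2)}$ distance from its kernel to $\Gamma\Gamma^*$ is at most $C/L$. Set the feature vector of $z$ to zero if any of the following fails:
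\[
\sum_{w\in\Xi}\Gamma(z,w)^2\le2\kappa L,\qquad \sum_{w\in\Xi}|\Gamma(z,w)|\le2k_0L,\qquad \#\{w\in\Xi:\Gamma(z,w)\ne0\}\le\frac{2k_0L}{\delta}.
\]
By Chebyshev's inequality, this affects a given $z$ with probability at most $C/L$.

Restore the nugget and fix a good realization of $\Xi$. We obtain a kernel $G'$ with $\|G'-G\|_{(2)}\le C(\sqrt\delta+L^{-1/2})$. Its rows are supported on mass at most $2k_0^2L/\delta^2$. By Schur's test, $G'\in\cK(3\kappa,2k_0^2)$, a class that does not depend on $\delta$ or $L$.

By \eqref{eq:res1}, $\df(G',G)\to0$ uniformly as $\delta\to0$ and $L\to\infty$. Theorem~\ref{thm:comp} for the pair $(G',G)$ and the triangle inequality finish the proof. \qed

\section{Proof of the master theorem}\label{app:test}

Here $C$ depends only on $\kappa$. Write $S_s=S[K_s]$, and let $U_s$ be the normalized residual operator of $K_s$. The test error for the Poisson sample is $\cR_\Pi=\|U_0\bar r\|_2^2$.

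\begin{lemma}\label{lem:der}
We have $\|S_{s'}-S_s\|_\op\le C|s'-s|$ for $s,s'\ge0$. Let $A_s=I+(S_{2s}-S_s)/s$. There is a function $\omega$, depending only on $\kappa$, with $\omega(s)\to0$ as $s\to0$, such that for all $r\in L^4$,
\[
\E\,\big|\,\|U_0r\|_2^2-\ip{r,A_sr}\big|\le\big(\omega(s)+o(1)\big)\|r\|_4^2 .
\]
The term $o(1)$ tends to zero as $n\to\infty$, at a rate depending only on $\kappa$ and $s$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A variational formula.} For a random parameter vector $v$, let
\[
\mathcal J_s(v)=\E\Big[\sum_{z\in\Pi}(r-\Phi v)(z)^2+|v|^2+s\|\Phi v\|_\nu^2\Big].
\]
KRR with kernel $K_s$ is ridge regression with penalty $|v|^2+s\|\Phi v\|_\nu^2$. Take labels $g=(I+K_sS_s)r$. By \eqref{eq:U}, the mean of the fitted function is $K_sS_sr$.

Subtracting the mean from the fitted parameter lowers the expected penalty by $\ip{S_sr,K_sS_sr}_\nu$. The same is true of any competitor with the same mean. Hence the centered solution $v_s$ minimizes $\mathcal J_s$ among centered $v$. It satisfies $r-\Phi v_s=U_sr$ and
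\[
\mathcal J_s(v_s)=\ip{g,Q[K_s]g}_\nu-\ip{S_sr,K_sS_sr}_\nu=\ip{r,S_sr}_\nu .
\]

Let $c_s(z)=V^{K_s}_\Pi(z,z)\in[0,\kappa]$ and $a_s=U_sr/(1+c_s)$. The function $a_s(z)$ is the residual at $z$ after $z$ is added to the sample. By Mecke's formula, $n\nn{a_s}_2^2\le\mathcal J_s(v_s)$. Therefore
\[
\|r\|_2^2+\nn{\Phi v_s}_2^2=\nn{U_sr}_2^2\le(1+\kappa)^2\|r\|_2^2 .
\]
For $s<s'$, evaluating each objective at the other minimizer gives
\[
\nn{\Phi v_{s'}}_2^2\le\frac{\ip{r,(S_{s'}-S_s)r}}{s'-s}\le\nn{\Phi v_s}_2^2 .
\]
This proves the Lipschitz bound, and also that
\begin{equation}\label{eq:sand}
\nn{U_{2s}r}_2^2\le\ip{r,A_sr}\le\nn{U_sr}_2^2 .
\end{equation}

\step{Step 2: Continuity at $s=0$.} Normalize $\|r\|_4=1$. Since $\mathcal J_0$ is quadratic and $v_0$ minimizes it on a linear space, Mecke's formula gives
\[
n\nn{a_s-a_0}_2^2\le\mathcal J_0(v_s)-\mathcal J_0(v_0)\le Csn .
\]
By convexity of the inverse,
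\[
0\le c_0(z)-c_s(z)\le s\int V^K_\Pi(z,w)^2\,\nu(\de w).
\]
Mecke's formula and \eqref{eq:h} give $\E\int b(z,w)^2\nu(\de w)=\E|h(z)|^2\le\kappa$. Hence $\E[c_0(z)-c_s(z)]\le Cs$.

Fix $s'>0$. Let $q$ be the exponent of Lemma~\ref{lem:Lq} for $\cK(\kappa,1/s')$, and let $1/p+1/q=1/2$. We have
\[
U_0r-U_sr=(1+c_s)(a_0-a_s)+(c_0-c_s)(a_0-a_{s'})+(c_0-c_s)a_{s'}.
\]
H\"older's inequality on the last term gives
\[
\nn{U_0r-U_sr}_2\le C\sqrt s+C\sqrt{s'}+C_{s'}s^{1/p}.
\]
Choosing $s'$ small, and then $s$ small, shows that this tends to zero uniformly as $s\to0$.

\step{Step 3: Concentration for fixed $s>0$.} Let $e=U_sr$ and $Z=\|e\|_\nu$. Since $D_we=-e(w)b(\cdot,w)$, we have $|D_wZ|^2\le e(w)^2\varphi(w)$, where
\[
\varphi(w)=C_s\min\Big(1,\frac{(b^\sT e)(w)^2+e(w)^2}{Z^2}\Big).
\]
This function satisfies $\varphi\le C_s$ and $\int\varphi\,\de\nu\le C_s$. Split the Poincar\'e integral according to whether $|e(w)|\le M$. Lemma~\ref{lem:Lq} gives
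\[
\Var\|e\|_2\le C_s\big(M^2/n+M^{2-q}\big).
\]
With $M=n^{1/4}$, we obtain $\E|\|e\|_2^2-\nn{e}_2^2|=o(1)$. Together with \eqref{eq:sand} and Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
For a given $s\le1$, Theorem~\ref{thm:comp} provides $\eta$ such that \eqref{eq:solve} implies
\[
\|S[G_1]-S_s\|_{4\to2}\le s^2,\qquad \|S[G_2]-S_{2s}\|_{4\to2}\le s^2 .
\]
Part (a) is Theorem~\ref{thm:local}. For part (b), let $r$ be whichever of $\sr$ and $\bar r$ has the smaller $L^4$ norm. We may assume that $\|r\|_4=1$.

\step{Step 1: Poisson sample size.}
We have
\[
\bar r-\sr=V(K,S_0)(S[G_1]-S_0)\,\sr=V(K,S[G_1])(S[G_1]-S_0)\,\bar r .
\]
Since $V(K,S)\preceq S^{-1}$, Lemmas~\ref{lem:S} and~\ref{lem:der} give $\|\bar r-\sr\|_2\le Cs$.

Let $X=(S[G_2]-S_{2s})-(S[G_1]-S_s)$. Then $\|X\|_\op\le2$ and $\|Xr\|_2\le2s^2$, so $|\ip{\sr,X\sr}|\le Cs^2$. As $\sR=\ip{\sr,A_s\sr}+\ip{\sr,X\sr}/s$ and $\|A_s\|_\op\le C$, we get
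\[
|\sR-\ip{r,A_sr}|\le Cs .
\]
The $L^2$ bound on $U_0$ gives $\E|\cR_\Pi-\|U_0r\|_2^2|\le Cs$. By Lemma~\ref{lem:der},
\[
\E|\cR_\Pi-\sR|\le Cs+\omega(s)+o(1).
\]

\step{Step 2: Exactly $n$ samples.}
Take an infinite i.i.d.\ sequence. Let $\cR_j$, $e_j$ and $V_j$ be the test error, residual and posterior covariance after $j$ samples. Then $\cR_{\rm test}=\cR_n$ and $\cR_\Pi=\cR_N$, for an independent $N\sim{\rm Poisson}(n)$.

Let $T=\Phi^*\Phi$, $\hat T=\sum_{i\le\lceil n/2\rceil}\phi(z_i)\phi(z_i)^\sT$ and $L=C\log n$. The operator
\[
(T+L)^{-1/2}(\hat T-\E\hat T)(T+L)^{-1/2}
\]
is a sum of independent centered terms of norm at most $\kappa/L$. Its variance operator has norm at most $\kappa/L$ and trace at most $\kappa^2n/L^2$. By the matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.3.1]{Tro15}, its norm is at most $1/4$ on an event $\mathcal A$ of probability at least $1-n^{-20}$. On $\mathcal A$ we have $T\preceq4\hat T+L$. Hence $\|V_j\|_\op\le L$ for all $j\ge n/2$.

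A new sample $w$ changes $e_j$ by $-t(w)e_j(w)V_j(\cdot,w)$. Expanding the square and averaging over $w$ gives, on $\mathcal A$,
\[
\E_w|\cR_{j+1}-\cR_j|\le\frac{(2+\kappa)L}{n}\,\cR_j .
\]
Iterating, for $|j-n|\le n^{2/3}$ and large $n$,
\[
\E\big[|\cR_j-\cR_n|\one_{\mathcal A}\big]\le Cn^{-1/3}\log n\cdot\E\cR_j .
\]
Average this over $j=N$, and use $\E\cR_N\le C$.

It remains to treat $\mathcal A^c$ and the event $|N-n|>n^{2/3}$. We always have $\cR_j\le2\|y\|_2^2+2\kappa\sum_{i\le j}y_i^2$. Also $\|y\|_4\le1+\kappa n$, since $y=(I+KS)r$ for some $S$ of norm at most $1$. By Cauchy--Schwarz, both events contribute $o(1)$. Thus $\E|\cR_n-\cR_N|=o(1)$.

Choose $s_0$ so that $Cs+\omega(s)\le\eps/2$ for all $s\le s_0$, and then choose $n_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sum}}

The right-hand side of the equation for $\gamma$ is continuous in $\gamma$ and takes values in $[0,\kappa]$. So a solution exists, and $G\in\cK(2\kappa,\min(k,1/s))$. Put $T=S[G]+sI$. We must bound
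\[
V(K,T)-V(K^a,T)-\gamma\one\{z=z'\}
\]
in $\|\cdot\|_{(4)}$. Constants may depend on $\kappa,k,A$.

Apply the first condition in \eqref{eq:hyp} in each variable, using Minkowski's inequality for the second. For every operator $B$, this gives
\begin{equation}\label{eq:off}
\frac1n\iint\ip{\psi(z),B\psi(z')}^4\,\de\nu\,\de\nu\le\frac{C\|B\|_\op^4}{n}.
\end{equation}
The kernel $V(K^b,T)$ has the form $\ip{\psi,B\psi}$ with $\|B\|_\op\le C$, and its diagonal has mean $\gamma$. By \eqref{eq:off} and the second condition in \eqref{eq:hyp},
\[
\big\|V(K^b,T)-\gamma\one\{z=z'\}\big\|_{(4)}^4\le C(\delta^2+1/n).
\]

It remains to compare $V(K,T)$ with $V(K^a,T)+V(K^b,T)$. In the features $(\phi_a,\psi)$, the former is the bilinear form of the inverse of
\[
M=\begin{pmatrix}I+\Phi_a^*T\Phi_a&\Phi_a^*T\Psi\\ \Psi^*T\Phi_a&I-\Psi^*\Psi+\Psi^*T\Psi\end{pmatrix}.
\]
The latter is the bilinear form of the inverse of the block-diagonal part of $M$. Both matrices are bounded below by $cI$, because $T\succeq cI$ and $\|\Phi_a\|_\op^2\le k$.

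Let $q$ be the exponent of Lemma~\ref{lem:Lq}. Since $K^a$ is bounded and $k$-local, $\iint|K^a|^{q'}\de\nu\,\de\nu\le Cn$. The same bound holds for $TK^aT$, because $T$ is bounded on $L^{q'}$. Interpolating \eqref{eq:off} with the $L^2$ bound gives $\iint|\Psi\Psi^*|^q\de\nu\,\de\nu\le Cn^{1-c}$. By H\"older's inequality,
\[
\|\Phi_a^*T\Psi\|_\HS^2=\Tr\big(TK^aT\,\Psi\Psi^*\big)\le Cn^{1-c}.
\]
So the two inverses differ by at most $Cn^{(1-c)/2}$ in Hilbert--Schmidt norm. The corresponding kernels differ by at most $Cn^{-c/2}$ in $\|\cdot\|_{(2)}$. Their entries are bounded, which gives the required estimate in $\|\cdot\|_{(4)}$. \qed

\end{document}
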